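\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\boldsymbol{\mathcal{T}}}
\newcommand{\M}{\boldsymbol{M}}
\newcommand{\F}{\boldsymbol{F}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\mat}{mat}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{Choosing a Dimension Tree for Sparse and Structured Tensors:\\
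A Quadratic Threshold at Fixed Exact Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study how to choose the tree of a tree tensor network (hierarchical Tucker decomposition) for a rational tensor of arbitrary order, given in sparse, CP, or tensor train format. For every fixed $r$, we give a deterministic polynomial-time algorithm with the following guarantee: if the tensor has an exact representation with ranks at most $r$ on some binary tree, the algorithm finds a tree and an exact representation with ranks at most $r^2$. No genericity is assumed. Conversely, for every fixed $r\geq429$, achieving ranks below $r^2/169$ is NP-hard, even for sparse tensors with entries in $\{0,1\}$. The lower bound also holds for choosing the mode order of a tensor train. Our algorithm is interpolative. It repeatedly passes to a slice of lower order from which the whole tensor can be recovered. Its guarantee concerns exact ranks, and the degree of its running time grows with $r$.
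\end{abstract}

\section{Introduction}

Interpolative decompositions (ID) reconstruct a matrix or tensor from a part of itself. Zhang, Fornace, and Lindsey \cite{zfl} developed such decompositions in the Tucker format, with algorithms that work directly on sparse and CP inputs. These inputs can have very high order $d$. A dense Tucker core has exponentially many entries in $d$, and its storage already limits the experiments in \cite{zfl} at $d=4$.

The usual remedy is to replace the core by a binary tree of third-order tensors \cite{hk,grasedyck,oseledets}. The tree then has to be chosen, and the choice matters. For instance, the outer product of $d/2$ identity matrices of size $2$ has ranks at most $2$ on one tree and a rank of $2^{d/2}$ on another. Dynamic programming over all sets of modes finds the best tree in about $3^d$ steps, which is exponential in the size of a typical sparse or CP input. Our goal is to determine how good a tree can be found in polynomial time.

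We now state the problem precisely. Let $\T\in\R^{n_1\times\cdots\times n_d}$ be nonzero, with $d\geq2$. A \emph{dimension tree} is a tree whose leaves are the modes $1,\ldots,d$ and whose other vertices have degree three. Removing an edge divides the modes into two \emph{sides}. The \emph{width} of $\T$ on a tree $G$ is
\[
 w(\T,G)=\max\{\rank(\mat_A\T): A\text{ is a side of }G\},
\]
where $\mat_A\T$ is the flattening with rows indexed by the modes in $A$. This is the smallest bond dimension of a tensor network on $G$ that represents $\T$ exactly \cite{grasedyck}. The tree search problem is
\begin{equation}\label{eq:search}
 \text{(TreeSearch)}\qquad w(\T)=\min_G\,w(\T,G).
\end{equation}

\subsection{Previous Works}

\textbf{Algorithms for a given tree.}
Once the tree is known, a network can be computed by singular value decompositions \cite{grasedyck,oseledets}, cross interpolation \cite{ttcross}, or sketching \cite{mwz}.

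\textbf{Structure search.}
Trees are chosen in practice by heuristics, such as agglomeration of modes \cite{bg}, local reconnection \cite{hikihara}, and learned search policies \cite{tenparse}. The last reference also derives a hardness result for storage minimization from the hardness of rank-one approximation.

\textbf{Order finding.}
The closest work is by Bhargava, Dutta, Ghosh, and Tengse \cite{bdgt}, who study the variable order of a read-once oblivious branching program, that is, the mode order of a tensor train. They prove NP-hardness when the target rank is part of the input, by reduction from cutwidth, and give algorithms for generic inputs. We are not aware of an earlier worst-case polynomial-time guarantee for \eqref{eq:search} at general fixed rank, or of a hardness result at fixed exact rank.

\textbf{Branch-width.}
If $\rank(\mat_A\T)$ is replaced by an integer-valued symmetric submodular function of $A$, then \eqref{eq:search} defines branch-width. For each fixed width, Oum and Seymour solve this problem exactly in polynomial time \cite{os}. For tensors, neither the rank nor its logarithm is submodular \cite{chlw}. We nevertheless borrow three ideas from this area: describing small cuts as the closed sets of a digraph \cite{pq,lowrankmso}, organizing crossing cuts into petals \cite{osw}, and deleting an irrelevant part of the instance \cite{rs}.

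\subsection{Our Contributions}

We determine, up to a constant factor and assuming $\mathrm P\neq\mathrm{NP}$, the best width that can be guaranteed in polynomial time at fixed rank.
\begin{itemize}
\item \textbf{Width $r^2$ in polynomial time.}
For fixed $r$ and any rational sparse, CP, or tensor train input with $w(\T)\leq r$, we compute an exact network of width at most $r^2$ (Theorem~\ref{thm:alg}). The width is independent of the order, the mode sizes, and the number of nonzeros or CP terms.
\item \textbf{A matching lower bound.}
For each fixed $r\geq429$, it is NP-hard to distinguish $w(\T)\leq r$ from $w(\T)\geq r^2/169$ (Theorem~\ref{thm:hard}). The same gap holds for tensor train orderings. Unlike branch-width, both problems are therefore hard at constant width.
\end{itemize}
The algorithm relies on the structure preservation that motivates the CoreID of \cite{zfl}. A slice inherits the rank bounds of all flattenings at once, so we can pass to a slice without knowing which flattenings the optimal tree uses. A truncated SVD on a group of modes does not have this property.

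The running time has a large exponent, and we do not propose the algorithm for practical use. It also has no general guarantee for noisy input. Remark~\ref{rem:noise} covers a restricted noisy case.

\subsection{Notation and Outline}

We identify $\T$ with the multilinear form $\T(x)$, where $x=(x_1,\ldots,x_d)$ and $x_i\in\R^{n_i}$. For disjoint $X,Y\subseteq[d]$, the matrix $\T_x[X,Y]$ is obtained by contracting each mode $i\notin X\cup Y$ with $x_i$, and then using $X$ for the rows and $Y$ for the columns. An empty set gives a single row or column. Define
\[
 \rho(X,Y)=\max_x\rank\T_x[X,Y],\qquad \rho(A)=\rho(A,A^c)=\rank(\mat_A\T).
\]
Each maximum is attained outside the zero set of a nonzero polynomial. We fix one point $z$ that attains all of them. It is used only in the analysis. A \emph{cut} is a nonempty proper subset of the modes, and its rank is $\rho(A)$. We write $X+i$ for $X\cup\{i\}$. Norms are Frobenius norms, and $N$ is the bit length of the input.

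Section~\ref{sec:alg} develops the algorithm, and Section~\ref{sec:hard} gives the lower bound. Most proofs are in the appendices.

\section{Tree Search by Interpolation over Modes}\label{sec:alg}

A natural baseline starts from single modes and repeatedly forms every disjoint union of two known sets that has rank at most $r$. It finds a tree of width at most $r$ whenever one exists, but it may generate exponentially many sets. In Section~\ref{sec:skel}, we show that it can only do so if some set has many pieces that can be removed independently. In Section~\ref{sec:red}, we show that one such piece can be deleted and later restored. Section~\ref{sec:full} assembles the algorithm.

\subsection{Skeleton Modes and Cuts of Low Rank}\label{sec:skel}

We start with three properties of $\rho$. Part (b) is a rank inequality from \cite{chlw}. Part (c) is akin to rank concentration in identity testing \cite{ass}.

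\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $\rho(X,Y)$ is symmetric, at least $1$, and nondecreasing in each argument.
\item[(b)] Each of $\rho(A\cap B)$, $\rho(A\setminus B)$, and $\rho(A\cup B)$ is at most $\rho(A)\rho(B)$.
\item[(c)] If $Y\subseteq Y'$ and $\rho(X,Y)<\rho(X,Y')$, then $\rho(X,Y)<\rho(X,Y+j)$ for some $j\in Y'\setminus Y$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

Let $A$ be a cut of rank $k$. Starting from any single mode of $A^c$ and applying (c), we find a nonempty $Y\subseteq A^c$ with $|Y|\leq k$ and $\rho(A,Y)=k$. In the same way we then find a nonempty $X\subseteq A$ with $|X|\leq k$ and $\rho(X,Y)=k$. We call $(X,Y)$ the \emph{skeleton} of $A$, breaking ties by the smallest index.

The skeleton defines a digraph on $[d]$. For distinct $i\notin Y$ and $j\notin X$, draw an arc $i\to j$ if $\rho(X+i,Y+j)>k$.

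\begin{lemma}\label{lem:closed}
If $X\subseteq B\subseteq Y^c$, then $\rho(B)=k$ if and only if no arc leaves $B$.
\end{lemma}
\begin{proof}
An arc leaving $B$ gives $\rho(B)>k$ by monotonicity. If there is none, then $\rho(X+i,Y+j)=k$ for all $i\in B$ and $j\notin B$. Lemma~\ref{lem:basic}(c) in the first argument gives $\rho(B,Y+j)=k$ for all $j\notin B$. Applying it in the second argument gives $\rho(B)=k$.
\end{proof}

\begin{definition}
A \emph{petal} of $A$ is a strongly connected component $P\subseteq A\setminus X$ of this digraph that receives no arc from $A\setminus P$.
\end{definition}

By Lemma~\ref{lem:closed}, removing any collection of petals from $A$ leaves a cut of rank $k$.

\begin{proposition}\label{prop:count}
At most $(d+1)^{2r+m}$ cuts have rank at most $r$ and fewer than $m$ petals.
\end{proposition}
\begin{proof}
No arc leaves $A$, and each vertex of $A$ is reachable from a source component of the digraph induced on $A$. Such a component either meets $X$ or is a petal. Hence $A$ is exactly the set reachable from $X$ and one representative of each petal. It is determined by $X$, $Y$, and these representatives.
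\end{proof}

\subsection{Redundant Petals}\label{sec:red}

Throughout this subsection, $A$ is a cut of rank $k\leq r$, and $P_1,\ldots,P_m$ are distinct petals of $A$. For $J\subseteq[m]$, write $P_J=\bigcup_{j\in J}P_j$, and let $A_0=A\setminus P_{[m]}$. The petals act as commuting matrices on the bond between $A_0$ and $A^c$.

\begin{lemma}\label{lem:commute}
There are multilinear maps $f,g$ whose values each span $\R^k$, and multilinear maps $\M_j$ with values in $\R^{k\times k}$, such that
\begin{equation}\label{eq:commute}
 \T(x)=f(x_{A_0})^\top\M_1(x_{P_1})\cdots\M_m(x_{P_m})\,g(x_{A^c}).
\end{equation}
We have $\M_j(z)=\I$, and the values of $\M_j$ and $\M_l$ commute for $j\neq l$. For any division of the modes of $P_j$ into two nonempty groups, with variables $u$ and $v$,
\begin{equation}\label{eq:indec}
 \M_j(u,v)\not\equiv\M_j(u,z)\,\M_j(z,v).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:commute}.\end{proof}

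\begin{example}
Let $\T=e_1^{\otimes d}+e_2^{\otimes d}$. Every cut has rank $2$, so the baseline generates all subsets. The digraph has no arcs, and each mode of $A\setminus X$ is a petal. With $z_i=(1,1)$, the matrices in \eqref{eq:commute} are $\operatorname{diag}(x_i)$. Any one petal determines the behavior of all the others.
\end{example}

The next definition captures this redundancy in a form that can be tested.

\begin{definition}
A set $J\subseteq[m]\setminus\{p\}$ \emph{absorbs} $p$ if $\rho(P_J\cup P_p)=\rho(P_J)$. The petal $P_p$ is \emph{redundant} if, whenever three subsets of $[m]\setminus\{p\}$ together cover all but at most $3r^4$ of its elements, one of them absorbs $p$.
\end{definition}

When $J$ absorbs $p$, the tensor $\T$ is recovered from its slice at $x_{P_p}=z_{P_p}$ by a linear map on the modes $P_J$ (Appendix~\ref{app:insert}). This is an exact interpolative decomposition that keeps only one slice of the deleted modes. The three subsets in the definition correspond to the three branches at a vertex of a dimension tree.

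\begin{lemma}\label{lem:redundant}
If $m\geq8r^{10}$, then one of $P_1,\ldots,P_m$ is redundant.
\end{lemma}
\begin{proof}See Appendix~\ref{app:redundant}.\end{proof}

For $V\subseteq[d]$, let $\T_V$ be the slice obtained by contracting all modes outside $V$ with $z$. By the choice of $z$, the function $\rho(\cdot,\cdot)$ of $\T_V$ is the restriction of that of $\T$. Restricting a tree to the leaves in $V$ and using monotonicity gives
\begin{equation}\label{eq:slice}
 w(\T_V)\leq w(\T)\qquad\text{for }|V|\geq2.
\end{equation}
Thus deleting modes never increases the optimal width. The key step is that a redundant petal can be put back into \emph{any} tree of width at most $r^2$ for the slice. As a result, losses do not accumulate over successive deletions.

\begin{proposition}\label{prop:insert}
Suppose that $\rho(\{i\})\leq r$ for all $i$, and that $P=P_p$ is redundant. Let $G$ be a dimension tree on $P^c$ with $w(\T_{P^c},G)\leq r^2$. Let $H$ be a rooted binary tree on $P$ in which the leaf set of every subtree has rank at most $r^2$ in $\T$. Then $G$ has an edge such that subdividing it, and joining the new vertex to the root of $H$, gives a tree of width at most $r^2$ for $\T$.
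\end{proposition}
\begin{proof}See Appendix~\ref{app:insert}.\end{proof}

\subsection{The Algorithm}\label{sec:full}

Algorithm~\ref{alg:search} runs the baseline until it finishes or meets a set with many petals. In the latter case it deletes a redundant petal and starts again. Within a call on $V$, all ranks, skeletons, and petals refer to $\T_V$, and we write $\rho_V(A)=\rho(A,V\setminus A)$. A rejection stops the whole computation.

\begin{algorithm}[ht]
\caption{Tree search with petal deletion}\label{alg:search}
\textbf{Input:} tensor $\T$, reference rank $r$, set of modes $V$ (initially $[d]$).\\
\textbf{Output:} a tree of width at most $r^2$ for $\T_V$, or rejection.
\begin{algorithmic}[1]
\Function{Search}{$V$}
\State \textbf{if} $\rho_V(\{i\})>r$ for some $i\in V$ \textbf{then reject}
\State $\cF\gets\{\{i\}:i\in V\}$, with one-vertex trees $H_{\{i\}}$
\While{there are disjoint $A_1,A_2\in\cF$ with $A:=A_1\cup A_2\notin\cF$ and $\rho_V(A)\leq r$}
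 \State Add $A$ to $\cF$, and join $H_{A_1},H_{A_2}$ under a new root to form $H_A$
 \State \textbf{if} $A=V$ \textbf{then return} $H_A$ with its root suppressed
 \If{$A$ has at least $8r^{10}$ petals}
  \State Take $8r^{10}$ of them, and find a redundant one $P$
  \State $H\gets$ the restriction of $H_A$ to the leaves in $P$
  \State $G\gets\textsc{Search}(V\setminus P)$
  \State Try attaching $H$ to each edge of $G$, and \textbf{return} a tree of width at most $r^2$
 \EndIf
\EndWhile
\State \textbf{reject}
\EndFunction
\end{algorithmic}
\end{algorithm}

The algorithm accesses $\T$ only through $\rho$, and it never forms a slice. The required values can be computed directly from the input representation.

\begin{lemma}\label{lem:oracle}
For a rational tensor in sparse, CP, or tensor train format, one can decide whether $\rho(X,Y)\geq k$ in deterministic time $(kN)^{\cO(k)}$. If $\rho(A)\geq k$, a nonsingular $k\times k$ submatrix of $\mat_A\T$ can be found in the same time.
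\end{lemma}
\begin{proof}See Appendix~\ref{app:oracle}.\end{proof}

\begin{theorem}\label{thm:alg}
Let $\T$ be a nonzero rational tensor of order $d\geq2$, given by $N$ bits in sparse, CP, or tensor train format, and let $r\geq1$ be an integer. In deterministic time $d^{\cO(r^{10})}N^{\cO(r^2)}$, Algorithm~\ref{alg:search} either rejects, in which case $w(\T)>r$, or returns a dimension tree $G$ with
\[
 w(\T,G)\leq r^2.
\]
In the second case, an exact network for $\T$ on $G$ with bond dimensions at most $r^2$ can be computed within the same time bound.
\end{theorem}
\begin{proof}See Appendix~\ref{app:alg}.\end{proof}

\begin{remark}
The tree also gives a mode order with tensor train ranks at most $d^{2\log_2r}$. Root the tree and list the leaves, always visiting the child with more leaves first. Every proper prefix is then a union of at most $\log_2d$ sides, and Lemma~\ref{lem:basic}(b) applies.
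\end{remark}

\begin{remark}\label{rem:noise}
Suppose that $w(\T)\leq r$ and that every cut of rank at most $r$ has fewer than $m$ petals. By Proposition~\ref{prop:count}, the baseline alone finds a tree of width at most $r$ with $d^{\cO(r+m)}$ rank tests. Suppose in addition that the singular value $\sigma_{r+1}$ of each flattening is either zero or greater than $2\eta$. Then the baseline can be run on any $\widetilde{\T}$ with $\|\widetilde{\T}-\T\|\leq\eta$. Indeed, by Weyl's inequality, $\rho(A)\leq r$ is equivalent to $\sigma_{r+1}(\mat_A\widetilde{\T})\leq\eta$.
\end{remark}

\section{Hardness of Tree Search for Sparse Tensors}\label{sec:hard}

We now show that the square in Theorem~\ref{thm:alg} cannot be avoided. The reduction from satisfiability has two parts. The first is a tensor that enforces precedence constraints along the path between two distinguished leaves. It contributes rank $\cO(q)$ when the constraints are obeyed and rank $q^2$ when one is violated. The second part forbids certain pairs of events from occurring at the same point of that path, at the same costs. Together they turn tree search into a scheduling problem.

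\begin{theorem}\label{thm:hard}
Fix an integer $r\geq429$. Given a sparse tensor $\T$ with entries in $\{0,1\}$ and mode sizes at most $r$, it is NP-hard to distinguish the following cases.
\begin{enumerate}
\item[(i)] Some mode order has all tensor train ranks at most $r$. In particular, $w(\T)\leq r$.
\item[(ii)] Every dimension tree has a side $A$ such that $\mat_A\T$ contains a permutation submatrix of size at least $r^2/169$. In particular, $w(\T)\geq r^2/169$, and every mode order has a tensor train rank of at least $r^2/169$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:hard}.\end{proof}

\begin{remark}
The theorem also limits approximate decompositions. In case (i), the best error over all networks of width $r$ is zero. Thus, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can always choose a tree on which width below $r^2/169$ attains a finite multiple of that error. Checking the exact width of its tree by Lemma~\ref{lem:oracle} would distinguish the two cases.
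\end{remark}

\section{Conclusion}

For rational sparse, CP, and tensor train inputs of fixed exact width $r$, a dimension tree of width $r^2$ can be found in polynomial time. For $r\geq429$, improving this by more than a constant factor is NP-hard. The upper bound comes from a structural alternative: either a tensor has polynomially many cuts of rank at most $r$, or it has a group of modes that can be recovered from a single slice.

Three questions remain open. The first is whether a comparable guarantee holds for noisy tensors, with an error factor polynomial in $d$. The second is whether the degree of the running time can be made independent of $r$. The third is whether, given that a mode order with tensor train ranks at most $r$ exists, one can efficiently find an order with ranks polynomial in $r$ alone.

\appendix
\section{Proofs and details for the tree search algorithm}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

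Part (a) holds because $\T\neq0$ and because contracting a mode cannot increase the rank.

For (b), choose $\rho(A)$ columns that span the column space of $\mat_A\T$. Reshape each into a matrix with row modes $A\cap B$ and column modes $A\setminus B$. Each of these is a submatrix of $\mat_B\T$, so it has rank at most $\rho(B)$. Their columns together span the column space of $\mat_{A\cap B}\T$. This proves the bound for intersections. The other two follow from $\rho(A)=\rho(A^c)$.

For (c), let $k=\rho(X,Y)$, and suppose that $\rho(X,Y+j)=k$ for all $j\in Y'\setminus Y$. Let $U(x)$ be the column space of $\T_x[X,Y]$. Suppose that $x,x'$ differ only in such a mode $j$, and that $\dim U(x)=\dim U(x')=k$. Both spaces lie in the column space of $\T_x[X,Y+j]$, which has dimension at most $k$. Hence $U(x)=U(x')$.

Now let $x$ agree with $z$ outside $Y'\setminus Y$, and pass from $z$ to $x$ by changing one mode at a time. Fix a $k\times k$ minor that is nonzero at $z$. Its value at each intermediate point is a polynomial in $x$ that is nonzero at $x=z$. So for almost all $x$, every intermediate space has dimension $k$, and $U(x)=U(z)$. By continuity, $U(x)\subseteq U(z)$ for all such $x$. Taking coordinate vectors in the modes $Y'\setminus Y$ shows that all columns of $\T_z[X,Y']$ lie in $U(z)$. Thus $\rho(X,Y')=k$. \qed

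\subsection{Proof of Lemma~\ref{lem:commute}}\label{app:commute}

The cuts $A_0$ and $A^c$ have rank $k$. Expanding $\T$ in bases of the column spaces of their flattenings gives
\[
 \T(x)=f(x_{A_0})^\top\M(x_{P_{[m]}})\,g(x_{A^c}).
\]
The $k$ components of $f$ are linearly independent, so its values span $\R^k$. The same holds for $g$. Hence $\rank\M(z)=\rho(A_0,A^c)\geq\rho(X,Y)=k$. After a change of basis for $g$, we have $\M(z)=\I$.

Let $Q\subseteq P_{[m]}$, with variables $u$ for $Q$ and $v$ for the other petal modes. Since the values of $f$ and $g$ span, $\rho(A_0\cup Q)$ is the rank of the block array $(\M(u,v))_{u,v}$. This array contains the block $\M(z,z)=\I$. Taking its Schur complement gives
\begin{equation}\label{eq:schur}
 \rho(A_0\cup Q)=k\quad\Longleftrightarrow\quad
 \M(u,v)\equiv\M(u,z)\,\M(z,v).
\end{equation}
The left side holds for every $Q=P_J$. Define $\M_j$ by setting all other petals to $z$ in $\M$. Repeated use of \eqref{eq:schur} gives $\M=\M_1\cdots\M_m$. Setting all petals except $P_j,P_l$ to $z$, and using first $Q=P_j$ and then $Q=P_l$, gives $\M_j\M_l=\M_l\M_j$.

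Finally, let $Q$ be a nonempty proper subset of $P_j$. If \eqref{eq:indec} failed for this division, then by commutativity the right side of \eqref{eq:schur} would hold. But $P_j$ is strongly connected, so an arc goes from $Q$ to $P_j\setminus Q$. By Lemma~\ref{lem:closed}, $\rho(A_0\cup Q)\neq k$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:redundant}}\label{app:redundant}

For $J\subseteq[m]$, define two subspaces of $\R^{k\times k}$:
\[
 \cV_J=\spn\Big\{\prod_{j\in J}\M_j(x_{P_j})\Big\}_{x},\qquad
 \cS_J=\{\bC:\bC\cV_J\subseteq\cV_J\}.
\]
The empty product is $\I$, and we write $\cV_j$ for $\cV_{\{j\}}$. Both families increase with $J$. For $\cV_J$ this follows from $\M_j(z)=\I$. For $\cS_J$ it follows from $\cV_{J+j}=\spn(\cV_J\cV_j)$ for $j\notin J$.

The row space of $\mat_{P_J}\T$ is the image of $\cV_J$ under the map $\bC\mapsto f^\top\bC\big(\prod_{j\notin J}\M_j\big)g$. This map is injective, as one sees by setting the other petals to $z$. Therefore $\rho(P_J)=\dim\cV_J$, and
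\begin{equation}\label{eq:absorb}
 J\text{ absorbs }p\quad\Longleftrightarrow\quad\cV_{J+p}=\cV_J
 \quad\Longleftrightarrow\quad\cV_p\subseteq\cS_J.
\end{equation}
In particular, absorption persists when $J$ is enlarged.

For any $J$, all but at most $r^2$ indices $j\in J$ satisfy $\cV_j\subseteq\cS_J$. To see this, add the elements of $J$ one at a time. The dimension of the product space increases at most $k^2$ times. Whenever it does not increase, \eqref{eq:absorb} and the monotonicity of $\cS$ give the inclusion.

Suppose now that no petal is redundant. For each $p$, there are sets $J_1,J_2,J_3$ that cover all but $3r^4$ of the other indices and do not absorb $p$. A real vector space is not a union of three proper subspaces. So we can choose $\bC_p\in\cV_p$ outside $\cS_{J_1}\cup\cS_{J_2}\cup\cS_{J_3}$. For $a=1,2,3$, take a linear form that vanishes on $\cS_{J_a}$ but not at $\bC_p$, and let $\phi_p$ be the product of these three forms. Then $\phi_p(\bC_p)\neq0$, and
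\[
 \#\{j:\phi_p(\bC_j)\neq0\}\leq1+3r^4+3r^2\leq7r^4.
\]
Choose indices $p_1,p_2,\ldots$ greedily, discarding after each choice $p_a$ all $j$ with $\phi_{p_a}(\bC_j)\neq0$. This gives at least $m/(7r^4)>r^6$ indices. The matrix $(\phi_{p_a}(\bC_{p_b}))$ is triangular with nonzero diagonal, so the chosen forms are linearly independent. But the space of cubic forms on $\R^{k\times k}$ has dimension at most $k^6\leq r^6$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:insert}}\label{app:insert}

A bipartition \emph{splits} a petal if both parts meet it. We first show that a bipartition of low rank splits few petals.

\begin{lemma}\label{lem:split}
A bipartition $(B,B')$ of $P_p^c$ splits at most $k^2\rho(B,B')$ of the petals $P_j$, $j\neq p$.
\end{lemma}
\begin{proof}
Let $J$ index the split petals. Write $u_j,v_j$ for the variables of $P_j\cap B$ and $P_j\cap B'$, and put
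\[
 \F(u,v)=\prod_{j\in J}\M_j(u_j,v_j).
\]
Choose values $f_1,\ldots,f_k$ of $f$ and $g_1,\ldots,g_k$ of $g$ that form bases. Each function $f_a^\top\F(u,v)g_b$ is obtained from $\T_z[B,B']$ by contracting individual modes with vectors. Its rank across $(u,v)$ is thus at most $\rho(B,B')$. It follows that, as $v$ varies, the matrix functions $u\mapsto\F(u,v)$ span a space of dimension at most $k^2\rho(B,B')$.

The same bound holds for the functions $u\mapsto\F(u,z)^{-1}\F(u,v)$ on a small product neighborhood of $z$. If $v$ differs from $z$ only in petal $j$, commutativity reduces this function to
\[
 u\longmapsto\M_j(u_j,z)^{-1}\M_j(u_j,v_j).
\]
For some $v_j$ it is nonconstant. Otherwise it would always equal its value $\M_j(z,v_j)$ at $u_j=z$. The two polynomials in \eqref{eq:indec} would then agree on an open set, and hence everywhere. We obtain $|J|$ nonconstant functions of disjoint groups of variables. Such functions are linearly independent, which proves the bound.
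\end{proof}

Call a side $B$ of $G$ \emph{absorbing} if $J=\{j:P_j\subseteq B\}$ absorbs $p$. Any side that contains an absorbing side is absorbing. If $B$ is absorbing, then by \eqref{eq:absorb} each value of $\M_p\prod_{j\in J}\M_j$ is a linear combination of values of $\prod_{j\in J}\M_j$. By \eqref{eq:commute}, each row of $\mat_{B\cup P}\T$ is then a linear combination of rows of $\T_z[B,P^c\setminus B]$. Hence
\begin{equation}\label{eq:free}
 \rho(B\cup P)\leq\rho(B,P^c\setminus B)\leq r^2
 \qquad\text{for every absorbing side }B.
\end{equation}

Consider the three branches at an internal vertex of $G$. A petal other than $P$ that lies in none of them is split by one of the three incident edges. By Lemma~\ref{lem:split}, there are at most $3r^4$ such petals. Since $P$ is redundant, one of the three branches is absorbing. (If $G$ has no internal vertex, its two leaves are $X$ and $Y$, so $m=1$ and both sides are absorbing.)

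Let $B$ be an absorbing side that is minimal under inclusion. Let $e$ be its edge and $B'$ the opposite side. If $B$ is not a single mode, it is the union of two smaller branches, neither of which is absorbing. The third branch at that vertex is $B'$, so $B'$ is absorbing.

Attach $H$ at $e$. There are three kinds of edges to check.
\begin{itemize}
\item The edges of $H$ and the attaching edge have rank at most $r^2$ by assumption.
\item The two halves of $e$ have ranks $\rho(B\cup P)$ and $\rho(B'\cup P)=\rho(B)$. The first is at most $r^2$ by \eqref{eq:free}. The second is at most $r$ if $B$ is a single mode, and at most $r^2$ by \eqref{eq:free} otherwise.
\item For any other edge of $G$, the modes $P$ join the side that contains $e$. If the edge lies in the branch $B'$, this side contains $B$. If it lies in the branch $B$, then $B$ is not a single mode and this side contains $B'$. In both cases the side is absorbing, and \eqref{eq:free} applies.
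\end{itemize}
This proves the proposition. \qed

\subsection{Proof of Lemma~\ref{lem:oracle}}\label{app:oracle}

The argument is a standard identity test for branching programs \cite{razs}. A sparse tensor is a CP tensor, and a CP tensor is a tensor train with diagonal interior cores. So we may assume that $\T(x)=\W_1(x_1)\cdots\W_d(x_d)$, where the matrices $\W_i$ are linear in $x_i$ and have dimensions at most $\chi\leq N$. Unused indices can be discarded, so $n_i\leq N$.

Introduce $k$ copies $u^a$ of the variables of $X$ and $k$ copies $v^b$ of the variables of $Y$. Let $x$ denote the remaining variables. Then $\rho(X,Y)\geq k$ if and only if the polynomial
\[
 D=\det\big(\T(u^a,v^b,x)\big)_{a,b=1}^k
\]
is nonzero. Expand the determinant. Each of its $k!$ terms is an ordered product of $d$ matrices. The $i$th matrix is a Kronecker product of $k$ evaluations of $\W_i$, and it involves only variables of mode $i$. Thus the coefficient array of $D$, indexed by one monomial for each mode, is a tensor train with ranks at most $k!\chi^k$ and mode sizes at most $N^k$.

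Its squared norm is a product of $d$ rational matrices of size $(kN)^{\cO(k)}$, and can be computed exactly in the stated time. If the norm is nonzero, fix the indices one at a time while keeping the norm of the remaining subtensor nonzero. This is a deterministic use of the marginalization in \cite{zfl}, and it locates a nonzero coefficient. For $(X,Y)=(A,A^c)$, that coefficient is a $k\times k$ minor of $\mat_A\T$. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

\emph{Rejection.}
Suppose that $w(\T)\leq r$. By \eqref{eq:slice}, $\T_V$ has a tree of width at most $r$ in every call, so the test on single modes succeeds. Root that tree by subdividing an edge. If the loop ran to completion, then by induction from the leaves, $\cF$ would contain the leaf set of every subtree. This includes $V$, which has rank $1$. So the call returns before it can reject.

\emph{Width.}
We use induction on $|V|$. The leaf set $K$ of any subtree of any $H_A$ belongs to $\cF$, so $\rho_V(K)\leq r$. This settles the case $A=V$. In the other case, Lemma~\ref{lem:redundant} provides $P$. The set $V\setminus P$ contains the skeleton and so has at least two modes. The leaf sets of subtrees of $H$ have the form $K\cap P=K\setminus(A\setminus P)$. Since $P$ is a petal, Lemma~\ref{lem:basic}(b) gives
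\[
 \rho_V(K\cap P)\leq\rho_V(K)\,\rho_V(A\setminus P)\leq r^2.
\]
The recursive call returns a tree of width at most $r^2$. Proposition~\ref{prop:insert}, applied to $\T_V$, shows that one of the attachments succeeds.

\emph{Time.}
There are at most $d$ calls. By Proposition~\ref{prop:count}, each has $|\cF|\leq(d+1)^{2r+8r^{10}}+d+1$. The skeleton and petals of a set require $\cO(rd^2)$ evaluations of $\rho$, and redundancy can be checked by enumeration in $2^{\cO(r^{10})}$ steps. Since $\rho_V(P_J)=\dim\cV_J\leq r^2$, only the values $\min\{\rho,r^2+1\}$ are ever needed. Lemma~\ref{lem:oracle} gives the stated bound.

\emph{The network.}
This step is the usual cross construction. Root $G$ by subdividing an edge. For each side $A$, use Lemma~\ref{lem:oracle} to find row and column multi-indices $I_A,J_A$ of a nonsingular submatrix of $\mat_A\T$ of size $\rho(A)$. Put $\boldsymbol X_A=\T_{:,J_A}\T_{I_A,J_A}^{-1}$, so that $\mat_A\T=\boldsymbol X_A\T_{I_A,:}$. If $A$ has children $A_1,A_2$, applying this identity to each child gives
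\[
 \boldsymbol X_A=(\boldsymbol X_{A_1}\otimes\boldsymbol X_{A_2})\,
 \T_{I_{A_1}\times I_{A_2},\,J_A}\,\T_{I_A,J_A}^{-1}.
\]
The product of the last two factors is the core at $A$. The leaves carry the matrices $\boldsymbol X_{\{i\}}$. The root carries the subtensor indexed by the row sets of its two children, and can be absorbed into either child. These factors are computed from polynomially many entries of $\T$. \qed

\section{Proofs and details for the lower bound}\label{app:hard}

We prove Theorem~\ref{thm:hard} by reduction from 3SAT. Put $q=\lfloor(r-22)/12\rfloor$. Since $r\geq429$, we have $q\geq(r-33)/12\geq r/13$. It therefore suffices to separate rank $12q+22$ from rank $q^2$.

A mode order defines a caterpillar tree whose sides are the prefixes, the single modes, and their complements. As the mode sizes are at most $r<r^2/169$, this explains the consequences stated in (i) and (ii).

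\subsection{The construction}

\emph{Words.}
Create one token for each clause, and two tokens $\mathrm{open}(y)$ and $\mathrm{close}(y)$ for each variable $y$. Number the tokens by $1,2,\ldots$. Over the alphabet $\{\alpha,\beta,\gamma,\#\}$, the \emph{word} of token $j$ is $\#(\alpha\beta\gamma)^j\#$.

For each of the two literals of $y$, form a \emph{block} consisting of $\mathrm{open}(y)$, then the clauses containing that literal, and then $\mathrm{close}(y)$. Concatenating all blocks gives a token sequence $j_1,\ldots,j_n$. The \emph{text} is
\[
 \#(\alpha\beta\gamma)^{j_1}\#(\alpha\beta\gamma)^{j_2}\#\cdots\#(\alpha\beta\gamma)^{j_n}\#.
\]
Any three consecutive letters of the text are distinct. Occurrences of a word in the text correspond exactly to occurrences of its token.

\emph{Paths.}
The modes are the vertices of the following vertex-disjoint directed paths. The \emph{text path} runs from $s$ to $t$ and has one edge for each letter of the text. The other paths are called \emph{jobs}, and each of their edges permits a set of letters. A \emph{reader} for a word $c_1\cdots c_L$ is a path of $2L-1$ edges that permit, in order,
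\[
 \{c_1\},\ \{c_1,c_2\},\ \{c_2\},\ \ldots,\ \{c_{L-1},c_L\},\ \{c_L\}.
\]
The job of a clause is a reader for its word. The job of a variable $y$ is a reader for $\mathrm{open}(y)$, followed by one \emph{waiting edge} that permits all letters, followed by a reader for $\mathrm{close}(y)$.

We define five \emph{conflict pairs} $(E,F)$ of edge sets. For each letter $c$, take the text edges carrying $c$ and the job edges that do not permit $c$. For the fifth pair, take the waiting edges and all edges of clause jobs. In each pair, $E$ and $F$ touch disjoint sets of vertices.

\emph{Tensors.}
First let each mode have index set $\{0,\ldots,2q\}$. Write $e[u{:}a,\,v{:}b,\ldots]$ for the coordinate tensor with the displayed indices, and with index $0$ in all other modes. Let $E_0$ be the set of all edges that touch neither $s$ nor $t$. Define
\begin{align*}
 \T_0&=\sum_{(u,v)\in E_0}\ \sum_{a,b=1}^q
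 e[s{:}a,\ u{:}a,\ v{:}(q+b),\ t{:}b],\\
 \T_{E,F}&=\sum_{(u,v)\in E}\ \sum_{(u',v')\in F}\ \sum_{a,b=1}^q
 e[u{:}a,\ v{:}(q+a),\ u'{:}b,\ v'{:}(q+b)].
\end{align*}
Let $\T$ be the direct sum of $\T_0$ and the five tensors $\T_{E,F}$, using disjoint copies of the index set in every mode. Its mode sizes are $12q+6\leq r$. It has $\cO(q^2d^2)$ nonzero entries, all equal to one, and it is constructed in polynomial time.

Fix an edge in the first sum, or a pair of edges in the second. Restrict the four displayed modes to their displayed ranges, and all other modes to $0$. The resulting subtensor is an outer product of two $q\times q$ identity matrices. Hence a flattening of $\T$ contains a permutation submatrix of size $q^2$ in either of these cases:
\begin{itemize}
\item[(C1)] for some $(u,v)\in E_0$, the cut separates $s$ from $u$ and also $v$ from $t$;
\item[(C2)] for some conflict pair $(E,F)$, both an edge of $E$ and an edge of $F$ cross the cut.
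\end{itemize}

\subsection{Satisfiable formulas}

Fix a satisfying assignment. Assign each variable job to the block of its false literal. Assign each clause job to an occurrence of its token in the block of a true literal. The stretches of text assigned to different jobs overlap at most in an endpoint $\#$.

We list the modes from $s$ to $t$, traversing each path in order. An edge is \emph{active} when its tail has been listed and its head has not. When the active text edge reaches the start of an assigned word, start the corresponding reader. To pass from $c_l$ to $c_{l+1}$, advance the reader to $\{c_l,c_{l+1}\}$, then advance the text, and then advance the reader to $\{c_{l+1}\}$. A variable job stays on its waiting edge between its two words. Finish each job before starting the next one, and list $t$ last.

At every proper prefix, one text edge and at most one job edge are active, and no other edges cross the cut. The active job edge permits the active letter. Thus at most one edge of $E\cup F$ crosses the cut, for each conflict pair.

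In $\T_0$, the edges inside the prefix contribute rank at most $q$ in total, because their factors outside the prefix are among the $q$ tensors $e[t{:}b]$. Likewise, the edges outside the prefix contribute at most $q$. Each active edge contributes rank one. So $\T_0$ has rank at most $2q+2$ across the prefix.

Apart from modes fixed at $0$, the tensor $\T_{E,F}$ is the outer product of
\[
 \sum_{(u,v)\in E}\sum_{a=1}^q e[u{:}a,\ v{:}(q+a)]
\]
and the corresponding tensor for $F$. Such a factor has rank at most $2+q\nu$ when $\nu$ of its edges cross the cut. Hence $\T_{E,F}$ has rank at most $2(q+2)$. In total, each prefix has rank at most $2q+2+10(q+2)=12q+22\leq r$. This is case (i).

\subsection{Unsatisfiable formulas}

We prove the contrapositive. Suppose that (ii) fails. Then there is a dimension tree in which no side satisfies (C1) or (C2). We construct a satisfying assignment.

The edges on the tree path from $s$ to $t$ give sides
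\[
 \{s\}=B_0\subset B_1\subset\cdots\subset B_h=[d]\setminus\{t\}.
\]
Each difference $B_i\setminus B_{i-1}$ is also a side, and it contains neither $s$ nor $t$. Let $\tau(u)$ be the first $i$ with $u\in B_i$, and put $\tau(t)=h+1$.

\emph{Every path is traversed in order.}
Let $(u,v)\in E_0$. If $\tau(u)=\tau(v)=i$, then $B_i\setminus B_{i-1}$ satisfies (C1). If $\tau(v)<\tau(u)$, then $B_{\tau(v)}$ satisfies (C1). Hence $\tau(u)<\tau(v)$, and this also holds for the edges at $s$ and $t$. Call $(u,v)$ active at the times $i$ with $\tau(u)\leq i<\tau(v)$. The edges of each path are active during consecutive nonempty intervals. At each time $0,\ldots,h$, exactly one text edge is active.

Since (C2) never holds, every active job edge permits the active letter. Also, no waiting edge is active at the same time as an edge of a clause job.

\emph{Every reader follows an occurrence of its word.}
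Consecutive text letters differ. So while the reader's edge $\{c_l\}$ is active, the text stays at one position $\pi_l$, which carries $c_l$. During the three edges $\{c_l\}$, $\{c_l,c_{l+1}\}$, and $\{c_{l+1}\}$, only two letters are permitted. Any three consecutive text letters are distinct, so $\pi_{l+1}=\pi_l+1$. Thus $\pi_1,\ldots,\pi_L$ is an occurrence of the word.

\emph{The assignment.}
The job of $y$ reads $\mathrm{open}(y)$ in one of the two blocks of $y$. Declare the literal of that block false. The job later reads $\mathrm{close}(y)$, either at the end of that block or further along the text. Its waiting edge is active whenever the text position lies strictly between these two words. This includes every letter $\alpha$ of every clause token in the block. Consequently, no clause job reads its word in the block of a false literal.

Each clause job does read its word in some block. The literal of that block belongs to the clause and is true. So the formula is satisfiable, which completes the proof of Theorem~\ref{thm:hard}. \qed

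\end{document}
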